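# NECESSARY AND SUFFICIENT GLOBAL OPTIMALITY CONDITIONS FOR POLYNOMIAL INTEGER PROGRAMMING PROBLEMS WITH EXCLUDED SIGNED MINORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable polynomial plus a quadratic form is minimized over $\{0,\dots,J\}^n$. The sufficient global optimality condition of Quan, Wu and Li is relaxed to conditions of orders one, two and three, each a semidefinite system of size polynomial in $n$ and $J$. For each order, the sign patterns of the quadratic form that make the condition necessary, for all $J$ and all separable parts, are determined. For order three, they are the patterns whose signed graph has neither an odd $K_4$ nor a linked pair of odd triangles as a minor. On these patterns the condition reduces to a linear system. The second exclusion is not needed for binary variables.

*Key words and phrases.* Global optimality conditions, polynomial integer programming, signed graph minors, submodularity.

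## 1. Introduction.

We study the problem

$$(POP)_I\qquad \min\ f(x)=\sum_{i=1}^n\sum_{k=3}^m b_i^{(k)}x_i^k+\frac12x^TAx+a^Tx\qquad s.t.\quad x\in U_I=\{0,1,\dots,J\}^n,$$

in which $A=(a_{ij})$ is symmetric and $J\ge1$. For $\bar x\in U_I$, put

$$u_i(t)=\sum_{k=3}^m b_i^{(k)}(t^k-\bar x_i^k)+(a+A\bar x)_i(t-\bar x_i),\qquad \alpha_i=\min_{t\in\{0,\dots,J\}\setminus\{\bar x_i\}}\frac{u_i(t)}{(t-\bar x_i)^2}.$$

Quan, Wu and Li [8, Theorem 3.1] proved that $\bar x$ is a global minimizer if

$$[SC1]\qquad \tfrac12A+\operatorname{diag}(\alpha)\succeq0.$$

They showed that $[SC1]$ is necessary when $A$ is diagonal, and that it can fail at a global minimizer otherwise. Related conditions are given in [1] for binary quadratic problems, in [16] for cubic problems with mixed variables, and in [7] for polynomials with box or bivalent constraints.

Further conditions arise as duals of Sherali–Adams relaxations [9] and of semidefinite relaxations in indicator variables [6]. The linear relaxation on pairs of variables is exact for submodular objectives (see [15]). The one on triples is exact on graphs of treewidth at most two [12]. Exactness of Sherali–Adams relaxations has been characterized when only the cost functions are restricted [10], and when only the structure is restricted [2]. A sign pattern of $A$ restricts both at once.

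The closest results on sign patterns concern $J=1$. Weller, Rowland and Sontag [14] proved that the relaxation on triples is exact if one vertex meets all odd cycles of the signed graph of $A$. Weller [13] then derived a complete characterization from Guenin's theorem [5]. When the linear terms are unrestricted, it amounts to excluding the odd $K_4$ as a minor. We know of no such characterization for general $J$.

The aim of this paper is to give one. We consider sufficient conditions

$$[SC1]\Rightarrow[GC_1]\Rightarrow[GC_2]\Rightarrow[GC_3],$$

which combine the duals of the two standard relaxations above. We prove that $[GC_r]$ is necessary for all instances with signed graph $\Sigma$, with $J$ and $m$ unrestricted, exactly in the following cases.

| Order $r$ | Signed graph $\Sigma$ |
|---|---|
| 1 | no edge |
| 2 | no odd cycle |
| 3 | neither an odd $K_4$ nor a linked pair of odd triangles as a minor |

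The last line is the main result. Necessity on these graphs holds for every $J$ and $m$. Failure on all other graphs is proved for $J$ and $m$ above absolute constants. In particular, the binary characterization does not extend to general integer variables, even when the semidefinite term is present.

Section 2 contains definitions and three lemmas on signed graphs. Section 3 establishes sufficiency, then necessity, and then the exact range of their equivalence. Section 4 gives two examples.

## 2. Preliminary.

Functions are real valued and are defined on a product of finite sets of integers. Each factor is $\{0,\dots,J\}$ unless stated otherwise. A function is *separable* if it is a sum of functions of one variable.

**Two cones.** Let $\mathcal N_r$ consist of the sums of nonnegative functions that each depend on at most $r$ variables. Let $\mathcal Q$ consist of the sums of squares of separable functions. Both cones are preserved by restricting the range of a variable, by identifying variables, and by the substitution $x_i\mapsto J-x_i$.

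The cone $\mathcal Q+\mathcal N_r$ is closed. Indeed, its elements can be written with a bounded number of summands, and each summand lies between zero and the total, so a compactness argument applies.

**Signed graphs.** A signed graph is a loopless graph whose edges are labelled *even* or *odd*. Two vertices may be joined by one edge of each parity. Such a pair is a *digon*, and it counts as a cycle. A signed graph without digons is *simple*. The simple signed graph $\Sigma(A)$ on $\{1,\dots,n\}$ has an even edge $ij$ if $a_{ij}<0$, and an odd edge $ij$ if $a_{ij}>0$ ($i\ne j$).

A cycle is *odd* if it has an odd number of odd edges. *Switching* at a vertex reverses the parities of its edges, and preserves the parity of every cycle. A signed graph is *balanced* if it has no odd cycle, or equivalently if switchings can make all its edges even. A vertex $w$ is *blocking* if $\Sigma-w$ is balanced.

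Connectivity refers to the underlying graph. We use Menger's theorem, and the fact that a 3-connected graph with at least five vertices has an edge whose contraction leaves it 3-connected [3, Chapter 3]. Note also that two disjoint paths in a connected graph extend to a partition of its vertices into two adjacent connected sets.

**Minors.** A *minor* is obtained by switching, deleting vertices or edges, and contracting even edges. Loops and repeated edges of equal parity are discarded. Any forest can be contracted after suitable switchings. Equivalently, after switching, the vertices of a minor correspond to disjoint *branch sets* spanned by trees of even edges, and its edges are represented by edges of the same parity between these sets.

We need the following signed graphs.

- The *odd $K_s$* is the complete graph on $s$ vertices with all edges odd. A simple signed $K_4$ with three odd triangles has four, and can be switched to the odd $K_4$.
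- A *linked pair* is a simple signed graph made of two disjoint triangles with all edges odd, together with cross edges of any parities, such that some cross edge remains whenever one vertex is deleted from each triangle. For example, three disjoint cross edges suffice.
- A *doubled $K_4$* is a signed $K_4$ in which two disjoint edges are replaced by digons.

A signed graph is *admissible* if none of its minors is an odd $K_4$, a linked pair or a doubled $K_4$. For $\Sigma(A)$, the last exclusion is redundant.

**Lemma 2.1.** *A simple signed graph with a doubled $K_4$ minor has a linked pair minor.*

*Proof.* Let the branch sets be $V_a,V_b,V_c,V_d$, with digons $ab$ and $cd$. Since the graph is simple, the two edges representing $ab$ have different ends in one branch set, say $V_a$. Split the tree of $V_a$ at an edge separating these ends. The two subtrees and $V_b$ are the branch sets of an odd triangle. Treat $cd$ in the same way, and keep the four edges representing $ac,ad,bc,bd$.

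Deleting one vertex from each triangle leaves one of $V_a,V_b$ and one of $V_c,V_d$ intact, so a cross edge remains. Finally, switch so that all triangle edges are odd. □

The next two lemmas are close to Gerards' decomposition of signed graphs with no odd $K_4$ and no odd prism [4]. We need a version for 3-connected graphs with digons, and we prove it in full.

**Lemma 2.2.** *In a 3-connected admissible signed graph $\Sigma$, any two odd cycles share a vertex.*

*Proof.* Suppose that two odd cycles are disjoint. If both have at least three vertices, join them by three disjoint paths that meet them only at their ends. Shrink each path, and each of the six arcs between the ends, to one edge. After switching, this is a linked pair, a contradiction.

So let one of the cycles be a digon $uv$. The graph $\Sigma-\{u,v\}$ is connected and has an unbalanced block $K$, which is 2-connected or a digon. Each component of $\Sigma-\{u,v\}-V(K)$ has exactly one neighbour in $K$. Contract it into that neighbour.

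Since $\Sigma-v$ is 2-connected, it contains two paths from $u$ to $K$ that share only $u$. Thus $u$ now has two distinct neighbours in $K$, and likewise so does $v$. Join these two pairs by two disjoint paths in $K$, possibly trivial, and extend the paths to a partition of $V(K)$ into connected sets $P,Q$. Both $u$ and $v$ have neighbours in both sets. We show that $P$ and $Q$ can be contracted so as to leave a digon between them. This gives a doubled $K_4$, again a contradiction.

If $P$ and $Q$ both induce balanced graphs, switch to make their internal edges even. As $K$ is unbalanced, both parities occur between them, and any spanning trees may be contracted.

Otherwise, say $P$ contains an odd cycle $C$. Then $K$ is 2-connected. Take two paths from a vertex of $Q$ to $C$ that share only that vertex and meet $C$ only at their ends. Keep their parts from their last visits to $Q$ onwards, and contract a spanning tree of $Q$. These parts and the two arcs of $C$ form two cycles of different parities through the contracted vertex. The odd one consists of two edges at that vertex and a path in $P$. Extend this path to a spanning tree of $P$ and contract it. The two edges become a digon. □

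**Lemma 2.3.** *Every 3-connected admissible signed graph has a blocking vertex.*

*Proof.* Let $\Sigma$ be a counterexample with the fewest vertices.

Suppose first that it has four vertices. By Lemma 2.2, its digons either form a triangle or all contain some vertex $v$. In the first case, choose one edge from each digon so that the three triangles through the fourth vertex are odd. This gives an odd $K_4$.

In the second case, $\Sigma-v$ is a simple triangle $abc$. It is odd because $v$ is not blocking, so we may switch to make all its edges odd. If $v$ is joined to $a,b,c$ by edges of a common parity, we obtain an odd $K_4$. If not, we may assume that $va$ is a single even edge and $vb$ a single odd edge. Then $c$ is blocking. Every case is contradictory.

Hence $\Sigma$ has at least five vertices. Choose an edge $e=uv$ such that $\Sigma/e$ is 3-connected, and switch to make $e$ even. Then $K=\Sigma-\{u,v\}$ is 2-connected.

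Suppose that $K$ is unbalanced. By Lemma 2.2, $e$ is not in a digon. By minimality, $\Sigma/e$ has a blocking vertex $w$, which must lie in $K$. Since $(\Sigma-w)/e$ is balanced and $e$ has no parallel edge, $\Sigma-w$ is balanced, a contradiction.

Thus we may assume that all edges of $K$ are even. As neither $u$ nor $v$ is blocking, each of them has edges of both parities into $K$. Each also has at least two neighbours in $K$.

*Case 1: $uv$ is a digon.* Choose an even and an odd edge from $u$ with distinct ends in $K$, and do the same for $v$. Join the two pairs of ends by disjoint paths in $K$, extend these to a partition into connected sets, and contract the sets to vertices $p,q$. The triangles $upq$ and $vpq$ are odd. One of the two edges $uv$ makes $uvp$ odd, and we obtain an odd $K_4$.

*Case 2: $e$ is the only edge $uv$.* If all even edges from $\{u,v\}$ to $K$ had the same end in $K$, that end would be blocking. The same holds for the odd edges. So there are even edges $ua,vc$ with $a\ne c$, and odd edges $ub,vd$ with $b\ne d$, where $a,b,c,d\in V(K)$.

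Take two disjoint paths in $K$ from $\{a,c\}$ to $\{b,d\}$. If they join $a$ to $b$ and $c$ to $d$, there are two disjoint odd cycles, contrary to Lemma 2.2. Otherwise, extend and contract them to a vertex $p$ containing $a,d$ and a vertex $q$ containing $b,c$. This gives a $K_4$ whose odd edges are exactly $uq$ and $vp$. All its triangles are odd, which is the final contradiction. □

**Functions of type $\Sigma$.** A function $\phi$ of two variables is *submodular* if

$$\phi(s,t)+\phi(s',t')\le\phi(s,t')+\phi(s',t)\qquad(s<s',\ t<t'),$$

and *supermodular* if $-\phi$ is submodular. A function has *type* $\Sigma$ if it is a separable function plus one term $\phi_e(x_i,x_j)$ for each edge $e=ij$, where $\phi_e$ is submodular for even $e$ and supermodular for odd $e$.

The objective $f$ has type $\Sigma(A)$. Switching at $i$ corresponds to $x_i\mapsto J-x_i$. A digon can carry any function $\phi(s,t)$, as one sees by writing $\phi=(\phi-Mst)+Mst$ with $M$ large.

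## 3. Global optimality conditions for problem $(POP)_I$.

For $\bar x\in U_I$ and $r\ge1$, the condition of order $r$ is

$$[GC_r]\qquad f-f(\bar x)\in\mathcal Q+\mathcal N_r.$$

**Remark 1.** Let $z_{is}$ be the indicator of $x_i=s$, for $s\ne\bar x_i$. Products of these indicators over distinct indices $i$ form a basis of the functions on $U_I$. Every square in $[GC_r]$ must vanish at $\bar x$, so the condition reads

$$f-f(\bar x)=z^TPz+\sum_{|S|\le r}h_S(x_S),\qquad P\succeq0,\quad h_S\ge0.$$

For $r\le3$, comparing coefficients gives $O(n^3J^3)$ linear equations in the values of the $h_S$ and in the matrix $P$ of order $nJ$. With $P=0$ this is a linear system.

**Theorem 3.1** (Sufficient Global Optimality Conditions). *For $\bar x\in U_I$, we have $[SC1]\Rightarrow[GC_1]\Rightarrow[GC_2]\Rightarrow\cdots$, and each $[GC_r]$ implies that $\bar x$ is a global minimizer of $(POP)_I$.*

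*Proof.* With $d=x-\bar x$,

$$f(x)-f(\bar x)=d^T\big(\tfrac12A+\operatorname{diag}(\alpha)\big)d+\sum_{i=1}^n\big(u_i(x_i)-\alpha_id_i^2\big).$$

The last sum lies in $\mathcal N_1$ by the definition of $\alpha$. Under $[SC1]$, the first term lies in $\mathcal Q$. The other claims hold because $\mathcal N_r\subseteq\mathcal N_{r+1}$ and all members of $\mathcal Q+\mathcal N_r$ are nonnegative. □

We turn to necessity. Part (i) of the next proposition is the known exactness result for submodular functions [15]. Part (ii) is the usual conditioning argument; compare [14].

**Proposition 1.** *(i) If $\Sigma$ is balanced, every nonnegative function of type $\Sigma$ lies in $\mathcal N_2$.*

*(ii) Let $T$ be a set of $t$ vertices. If every nonnegative function of type $\Sigma-T$ lies in $\mathcal N_r$, then every nonnegative function of type $\Sigma$ lies in $\mathcal N_{r+t}$.*

*Proof.* (i) Switch so that all edges are even, and let $g\ge0$ have type $\Sigma$. By Farkas' lemma, it suffices to prove $\lambda(g)\ge0$ for each signed measure $\lambda$ that is nonnegative on $\mathcal N_2$. The marginals of $\lambda$ on at most two variables are nonnegative. If its total mass is zero, they vanish and $\lambda(g)=0$. So assume that the mass is one.

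Let $\xi$ be uniform on $(0,1)$, and put $X_i=\max\{s:\lambda(x_i\ge s)\ge\xi\}$. Then $X$ and $\lambda$ have the same one-variable marginals, and

$$\Pr(X_i\ge s,\,X_j\ge s')=\min\{\lambda(x_i\ge s),\lambda(x_j\ge s')\}\ge\lambda(x_i\ge s,\,x_j\ge s').$$

By summing its mixed differences, a submodular function of $(x_i,x_j)$ is a separable function minus a nonnegative combination of indicators of the events $\{x_i\ge s,\,x_j\ge s'\}$. Therefore $\lambda(g)\ge\mathbb E\,g(X)\ge0$.

(ii) Write $g(x)=\sum_y\mathbf 1[x_T=y]\,g(y,x_{T^c})$. Each function $g(y,\cdot)$ is nonnegative and has type $\Sigma-T$. □

**Proposition 2.** *If $\Sigma$ is admissible, every nonnegative function $g$ of type $\Sigma$ lies in $\mathcal N_3$.*

*Proof.* We use induction on the number of vertices. The claim is trivial for at most three vertices. For 3-connected $\Sigma$ it follows from Lemma 2.3 and Proposition 1.

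Otherwise let $W$ be a smallest separating set, so that $|W|\le2$. Write $\Sigma$ as an edge-disjoint union of subgraphs $\Sigma_1,\Sigma_2$ that share exactly the vertices of $W$, each having a vertex outside $W$. If either is balanced, let $\Sigma_2$ be balanced. Write $g=g_1+g_2$ with $g_i$ of type $\Sigma_i$, and let $\phi(x_W)$ be the minimum of $g_2$ over its other variables. Then

$$g=(g_1+\phi)+(g_2-\phi),\tag{1}$$

and both terms are nonnegative. If $|W|\le1$, they have types $\Sigma_1$ and $\Sigma_2$, and induction applies. So let $W=\{u,v\}$. Then $\Sigma$ is 2-connected.

Suppose that both $\Sigma_i$ are unbalanced. In $\Sigma_2$, take an odd cycle and two disjoint paths from $W$ to it. Contracting the paths and shrinking the two arcs of the cycle produces a digon $uv$. Hence $\Sigma_1$ with a digon $uv$ added is a minor of $\Sigma$. By symmetry, so is $\Sigma_2$ with a digon $uv$ added. These are smaller admissible graphs, and they are types of the two terms of (1). Induction applies.

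Suppose instead that $\Sigma_2$ is balanced, and switch to make its edges even. Then

$$g_2(y\wedge y')+g_2(y\vee y')\le g_2(y)+g_2(y'),$$

where $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. Applying this to minimizers defining $\phi(s,t')$ and $\phi(s',t)$ shows that $\phi$ is submodular, as in [11]. So $g_1+\phi$ has the type of $\Sigma_1$ with an even edge $uv$ added. This graph is a minor of $\Sigma$, because $\Sigma_2$ contains a path from $u$ to $v$. Induction gives $g_1+\phi\in\mathcal N_3$.

The function $g_2-\phi$ has the type of $\Sigma_2$ with an odd edge $uv$ added. In that graph $u$ is blocking, so $g_2-\phi\in\mathcal N_3$ by Proposition 1. □

**Theorem 3.2** (Necessary and Sufficient Global Optimality Condition). *Suppose that $\Sigma(A)$ has neither an odd $K_4$ nor a linked pair as a minor. For all $J$, $m$ and $\bar x\in U_I$,*

$$\bar x\text{ is a global minimizer of }(POP)_I\iff[GC_3]\iff f-f(\bar x)\in\mathcal N_3.$$

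*If $\Sigma(A)$ is balanced, the same holds with $2$ in place of $3$.*

*Proof.* By Lemma 2.1, $\Sigma(A)$ is admissible. At a global minimizer, $f-f(\bar x)$ is nonnegative and has type $\Sigma(A)$. Apply Proposition 2, or Proposition 1(i) in the balanced case. The remaining implications follow from Theorem 3.1. □

**Corollary 1.** *If $\Sigma(A)$ is admissible and the data are rational, a global minimizer and a certificate in $\mathcal N_3$ can be computed in time polynomial in $n$, $m$, $J$ and the length of the data.*

*Proof.* The optimal value is that of the linear program $\max\{\gamma:f-\gamma\in\mathcal N_3\}$. Fixing a variable preserves admissibility, so a minimizer can be found one coordinate at a time. □

**Corollary 2.** *If deleting $t$ vertices makes $\Sigma(A)$ admissible, then $[GC_{t+3}]$ is necessary and sufficient for global optimality.*

*Proof.* Combine Propositions 1(ii) and 2 with Theorem 3.1. □

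We now show that the hypothesis of Theorem 3.2 cannot be weakened. An *$r$-counterexample* on a simple signed graph $\Gamma$ is a function

$$g(x)=\sum_ip_i(x_i)+\sum_{ij\in E(\Gamma)}c_{ij}x_ix_j$$

on a product of finite sets $S_i\subset\mathbb Z$, with $c_{ij}\le0$ on even edges and $c_{ij}\ge0$ on odd edges, such that $\min g=0$ and $g\notin\mathcal Q+\mathcal N_r$.

**Proposition 3.** *(i) For every $r\ge1$, the odd $K_{r+1}$ carries an $r$-counterexample.*

*(ii) Every linked pair carries a $3$-counterexample.*

*Proof.* In each case we construct $g\ge0$ with $g(0)>0$, and we suppose that

$$g=\sum_l\sigma_l^2+\sum_{|S|=r}h_S,\tag{2}$$

where each $\sigma_l$ is separable and $h_S\ge0$ depends only on the variables in $S$. All terms of (2) vanish at the zeros of $g$. We deduce that they all vanish at the origin, which is a contradiction.

(i) On $\{0,1\}^{r+1}$ take $g=(s-1)(s-2)$, where $s=\sum_ix_i$. The unit vectors $e_i$ and the point $e_1+e_2$ are zeros. Hence

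$$\sigma_l(0)=\sigma_l(e_1)+\sigma_l(e_2)-\sigma_l(e_1+e_2)=0.$$

Each $S$ omits some index $i$, so $h_S(0)=h_S(e_i)=0$. But $g(0)=2$.

(ii) Let the two triangles carry the variables $x_1,x_2,x_3$ and $y_1,y_2,y_3$. Put

$$\Pi=\{x\in\mathbb Z^3:x_1+x_2+x_3=0\},\qquad\rho_1=(0,1,-1),\quad\rho_2=(-1,0,1),\quad\rho_3=(1,-1,0).$$

Let $B(x,y)=\sum c_{ij}x_iy_j$, summed over the cross edges. Give the coefficients the required signs, and let their absolute values be distinct powers of two. The number $B(\rho_i,\rho_j)$ is a signed sum of the coefficients of the cross edges that avoid $x_i$ and $y_j$. By the definition of a linked pair this sum is not empty, so

$$B(\rho_i,\rho_j)\ne0\qquad\text{for all }i,j.\tag{3}$$

*Step 1: free sets.* Call a finite set $R\subset\Pi$ containing $0$ *free* if it has two properties. First, the product of its three coordinate projections meets $\Pi$ exactly in $R$. Second, every function on $R$ is the restriction of a separable function. The sets $\{0\}$ and $\{0,\rho_1\}$ are free. A free set $R$ stays free under either of these operations:

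- (F1) adding $z+t\rho_i$, where $z\in R$ and $|t|$ is large;
- (F2) adding $s\rho_j$, $t\rho_k$ and $s\rho_j+t\rho_k$, where $j\ne k$, $|s|$ is large and $|t|\ge2|s|$.

In (F1), a triple with sum zero that uses one of the two new coordinate values must use both, so it is the new point. A new coordinate value lets us prescribe the function at that point independently.

For (F2), by symmetry let $(j,k)=(1,2)$. The new points are

$$(0,s,-s),\qquad(-t,0,t),\qquad(-t,s,t-s).$$

The numbers $0,s,-t,s-t$ are at least $|s|$ apart. So in a triple with sum zero, the first two coordinates being (old, old), (old, $s$), ($-t$, old) or $(-t,s)$ forces the third to be old, $-s$, $t$ or $t-s$, respectively. The triple therefore lies in $R$ or is one of the new points. The new points have distinct new third coordinates, which gives the second property.

*Step 2: the initial zeros.* We build free sets $R,R'$, a function $F$ on $R$ and a function $G$ on $R'$ such that

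$$D(x,y):=F(x)+G(y)+B(x,y)\ge0\qquad\text{on }R\times R'.$$

Start with $R=\{0,\rho_1\}$ and $R'=\{0,y^1,y^2,y^3\}$, where $y^j$ is a multiple of $\rho_j$. By (3) and (F1), these multiples can be chosen so that $R'$ is free and $B(\rho_1,y^j)>0$ for each $j$. Let $\delta=B(\rho_1,y^{j_0})$ be the least of these three numbers, and set

$$F(0)=0,\qquad F(\rho_1)=-\delta,\qquad G(0)=\delta,\qquad G(y^j)=0.$$

Then $D\ge0$ and $D(0,0)=\delta>0$. Moreover, $D$ vanishes at

$$(0,y^1),\quad(0,y^2),\quad(0,y^3),\quad(\rho_1,0),\quad(\rho_1,y^{j_0}).\tag{4}$$

*Step 3: further zeros.* Carry out the following extension once for each $i\in\{2,3\}$ and each pair $j<k$ in $\{1,2,3\}$. Put $\ell(y)=-B(\rho_i,y)$. By (3), we can choose $p=s\rho_j$ and $q=t\rho_k$ as in (F2) for the current set $R'$, with

$$0\le\max_{R'}\ell<\ell(p)<\ell(q)<\ell(p+q).$$

Take $(y,z)=(p,0),\ (q,0),\ (p+q,\rho_1)$ in this order. Each time, first add $y$ to $R'$, with $G(y)$ so large that $D(\cdot,y)\ge0$ on the current $R$. Then add $x=z+\tau\rho_i$ to $R$, with $F(x)=-G(y)-B(x,y)$. Thus $D(x,y)=0$, and for every earlier $y'\in R'$,

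$$D(x,y')=G(y')-G(y)+B(z,y'-y)+\tau\big(\ell(y)-\ell(y')\big).$$

For a large positive integer $\tau$, these values are nonnegative and $R$ stays free by (F1). After the three additions, $R'$ is free by (F2).

Let $\varepsilon=\pm1$ be the $i$th coordinate of $\rho_1$. In the coordinates $(x_i,y_j,y_k)$, the zero $(\rho_1,0)$ and the three new zeros are

$$(\varepsilon,0,0),\qquad(0,0,p_k),\qquad(0,q_j,0),\qquad(\varepsilon,q_j,p_k).\tag{5}$$

These are the four vertices of the box $\{0,\varepsilon\}\times\{0,q_j\}\times\{0,p_k\}$ that have an odd number of nonzero coordinates.

*Step 4: the contradiction.* Extend $F$ and $G$ to separable functions. On the product of the six coordinate projections of $R$ and $R'$, put

$$g(x,y)=F(x)+G(y)+B(x,y)+M(x_1+x_2+x_3)^2+M(y_1+y_2+y_3)^2.$$

Both squares vanish only on $R\times R'$, where $g=D$. So for large $M$ we have $\min g=0$, and all coefficients have the required signs. Suppose that (2) holds with $r=3$. By (4) and separability,

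$$\sigma_l(0,0)=\sigma_l(0,y^{j_0})+\sigma_l(\rho_1,0)-\sigma_l(\rho_1,y^{j_0})=0.$$

If $S$ contains at most one $y$-variable, the origin agrees on $S$ with some zero $(0,y^j)$. If $S$ contains neither $x_2$ nor $x_3$, the origin agrees on $S$ with $(\rho_1,0)$. In both cases $h_S(0)=0$.

The remaining sets are $S=\{x_i,y_j,y_k\}$ with $i\in\{2,3\}$. Fix the other variables, and take the alternating sum of (2) over the box of Step 3. This annihilates $g$ and every $\sigma_l^2$, since they are sums of functions of two variables. It also annihilates $h_{S'}$ for $S'\ne S$. Hence the sum of $h_S$ over the four points (5) equals its sum over the other four vertices. The first sum is zero and $h_S\ge0$, so $h_S(0)=0$.

Thus (2) gives $g(0,0)=0$, whereas $g(0,0)=\delta>0$. □

**Proposition 4.** *Let $g$ be an $r$-counterexample on $\Gamma$. There are $J_0$ and $m_0$, depending only on $g$, with the following property. If a simple signed graph $\Sigma$ has $\Gamma$ as a minor, $J\ge J_0$ and $m\ge m_0$, then $[GC_r]$ fails at a global minimizer of some instance of $(POP)_I$ with $\Sigma(A)=\Sigma$.*

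*Proof.* Translate the sets $S_i$ into $\{0,\dots,J\}$, which changes only the separable part. Replace each $p_i$ by an interpolating polynomial plus $M\prod_{s\in S_i}(x_i-s)^2$. For large $M$, this extends $g$ to an $r$-counterexample with all ranges $\{0,\dots,J\}$ and degree at most $2\max_i|S_i|$.

The substitution $x_v\mapsto J-x_v$ preserves the form of the problem, up to an additive constant. So we may switch $\Sigma$ until $\Gamma$ is represented by branch sets with even trees. Assign each $p_i$ to one vertex of its branch set, and each product term to its representing edge. Add $M'(x_u-x_v)^2$ for every tree edge $uv$.

For large $M'$, the resulting function $\tilde g$ has minimum zero. Identifying the variables within each branch set gives back $g$. Hence $\tilde g\notin\mathcal Q+\mathcal N_r$.

Let $\bar x$ be a zero of $\tilde g$, put $d=x-\bar x$, and consider

$$\tilde g(x)+\eta\sum_{uv\text{ odd}}(d_u+d_v)^2+\eta\sum_{uv\text{ even}}(d_u-d_v)^2,$$

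where the sums run over the edges of $\Sigma$. For $\eta>0$, its signed graph is exactly $\Sigma$, and it attains its minimum zero at $\bar x$. For small $\eta$ it lies outside the closed cone $\mathcal Q+\mathcal N_r$. Dropping its constant term gives the required instance. □

**Theorem 3.3** (Exact Range of the Conditions). *There are absolute constants $J_0$ and $m_0$ such that the following are equivalent for every simple signed graph $\Sigma$, every $r\in\{1,2,3\}$, and all $J\ge J_0$ and $m\ge m_0$.*

*(a) $[GC_r]$ holds at every global minimizer of every instance of $(POP)_I$ with $\Sigma(A)=\Sigma$.*

*(b) $f-f(\bar x)\in\mathcal N_r$ at every such minimizer $\bar x$.*

*(c) $\Sigma$ has no edge if $r=1$, has no odd cycle if $r=2$, and has neither an odd $K_4$ nor a linked pair as a minor if $r=3$.*

*The implications (c) $\Rightarrow$ (b) $\Rightarrow$ (a) hold for all $J$ and $m$.*

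*Proof.* For $r=1$, (c) implies (b) because $f$ is then separable. For $r=2,3$ this implication is Theorem 3.2. Clearly (b) implies (a).

If (c) fails, then $\Sigma$ has an odd $K_{r+1}$ minor, or $r=3$ and it has a linked pair minor. Propositions 3 and 4 show that (a) fails. Only finitely many counterexamples are involved, so the constants are absolute. □

**Remark 2.** Let $\Sigma$ consist of two triangles with all edges odd, joined by three disjoint even edges. It has a plane drawing with exactly two odd faces. Taking minors cannot increase the number of odd faces, so $\Sigma$ has no odd $K_4$ minor. By [5, 13], $[GC_3]$ is necessary on $\Sigma$ when $J=1$. By Theorem 3.3, it is not necessary when $J$ and $m$ are large.

We have not determined the least possible $J_0$ and $m_0$, or the analogue of (c) for $r\ge4$.

## 4. Numerical examples.

The first example is a global minimizer that $[SC1]$ misses. The second shows that order three can be needed.

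**Example 1.** Problem $(EP1)$ of [8] has $J=2$ and

$$f(x)=2x_1^3-3x_2^3+x_3^3+x_1^4+2x_2^4-3x_3^4+\tfrac12x^TAx+a^Tx,$$

$$A=\begin{pmatrix}3&2&-1\\2&2&2\\-1&2&-1\end{pmatrix},\qquad a=(1,-4,1)^T.$$

It is observed there that $[SC1]$ fails at the global minimizer $\bar x=(0,0,2)^T$. The graph $\Sigma(A)$ is balanced, so Theorem 3.2 guarantees $[GC_2]$. Explicitly, with $w=2-x_3$,

$$f(x)-f(\bar x)=\big[g_1(x_1)+2x_1x_2\big]+\big[x_1w\big]+\big[g_2(x_2)+g_3(w)-2x_2w\big].$$

Here the values of $g_1,g_2,g_3$ at $0,1,2$ are $(0,3.5,36)$, $(0,0,12)$ and $(0,38.5,40)$, respectively. Each bracket is nonnegative.

**Example 2.** Let $n\ge3$, $J\ge1$ and

$$f(x)=\sum_{i=1}^nx_i^3(x_i-1)+\sum_{1\le i<j<n}(x_n+x_i-x_j)(x_n+x_i-x_j-1).$$

The vertices $1,\dots,n-1$ form a complete graph of even edges. So the treewidth is at least $n-2$, and the vertex $n$ is blocking. Each displayed summand is nonnegative on $U_I$ and vanishes at $\bar x=0$. Hence $[GC_3]$ holds there.

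On the other hand, $f(e_{n-1})=2(n-2)>0$, while $f$ vanishes at

$$0,\qquad e_n,\qquad e_{n-1}+e_n,\qquad e_1+\dots+e_{n-1}.$$

A separable function vanishing at the first three of these points also vanishes at $e_{n-1}$. On any two coordinates, $e_{n-1}$ agrees with one of the four. Therefore $[GC_2]$, and with it $[SC1]$, fails at every global minimizer.
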